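# The Weakest Kink Qualification for Backward Mode Algorithmic Differentiation of Abs-Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumgärtner and Bethke proved that unmodified algorithmic differentiation (AD) of an abs-smooth function returns Clarke gradients under the linear independence kink qualification (LIKQ). Here LIKQ is replaced by a strictly weaker multiplier condition, which admits arbitrarily many active kinks already in two variables. The new condition is also necessary: no weaker assumption on the first derivatives of the switching function guarantees Clarke gradients for all objectives and all slopes at the kinks.

For a fixed objective a refined condition is given. It is always sufficient, and it is necessary for a class that contains all linear max-min formulas. Deciding correctness is coNP-complete for all objectives together and $\Pi_2^p$-complete for a single one. As an application, backpropagation with $\operatorname{relu}'(0)=0$ yields limiting batch gradients at every parameter of bias-free ReLU networks with non-negative data.

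## 1 Introduction

Most methods of non-smooth optimization are formulated for an oracle that delivers generalized gradients in the sense of Clarke [Cla90]. Implementations often substitute backward mode AD, which uses some slope in $[-1,1]$ whenever an absolute value is evaluated at $0$. The result need not be a Clarke gradient. One remedy is to modify the tool, as in [Gri13, KB15, KL18]. Unmodified tools are correct almost everywhere [BP21], but this gives no information at a prescribed kink.

Pointwise guarantees are known for ReLU networks in general position [JD20] and for networks with individual or shared biases [LPA23, PCL24]. For general abs-smooth functions, Baumgärtner and Bethke [BB24, Corollary 7 and Theorem 9] proved that under the LIKQ of [GW16] all slopes $\pm1$ give limiting gradients and all slopes in $[-1,1]$ give Clarke gradients. They also showed that the Mangasarian–Fromovitz kink qualification (MFKQ) of [WG19] does not suffice. The recent work [HLM26] likewise uses LIKQ as its sufficient condition. Necessary and sufficient conditions are due to Tian and So, for two-layer networks [TS23] and for the difference of two convex piecewise affine functions [TS25].

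This paper determines the exact condition for arbitrarily nested kinks. With the reduced matrices $Z$ and $L$ of the abs-normal form, LIKQ states that $Z^T\lambda=0$ implies $\lambda=0$. The *positive independence kink qualification* (PIKQ) demands this only for multipliers with $L^T\lambda\le|\lambda|$. It amounts to a Mangasarian–Fromovitz condition on every branch. Such conditions are known as piecewise MFCQ for complementarity constraints; see [HKS21] for the translation between the two settings. The sufficiency of PIKQ is proved along the lines of [Gri13, BB24]. The main new point is its necessity.

Section 2 introduces the reduced abs-normal form and PIKQ. Section 3 contains the main result, Theorem 7, and its refinement for a fixed objective. Section 4 determines the complexity of verifying correctness. Section 5 treats batch gradients of networks with and without biases.

## 2 Reduced Abs-normal Form and PIKQ

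Let $f\in C^1(\mathbb R^{n+s+s})$ and $c\in C^1(\mathbb R^{n+s+s};\mathbb R^s)$, where $c_i(x,y,z)$ does not depend on $y_j,z_j$ for $j\ge i$. Such a $c$ is called a *switching function*. The equation $z=c(x,|z|,z)$ has a unique solution $z[x]$, and the *evaluation procedure* $(f,c)$ represents
$$\varphi(x)=f(x,|z[x]|,z[x]).$$
Absolute values and inequalities of vectors are understood componentwise.

Fix $\mathring x$ and put $\mathring z=z[\mathring x]$, $\mathring\sigma=\operatorname{sign}(\mathring z)$ and $\mathring\Sigma=\operatorname{diag}(\mathring\sigma)$. An index $i$ is *active* if $\mathring z_i=0$. The elements of
$$\mathcal D=\{\sigma\in\{-1,1\}^s\mid \sigma_i=\mathring\sigma_i\text{ whenever }\mathring z_i\neq0\}$$
are called *signatures*, and those of $\operatorname{conv}\mathcal D$ *slope vectors*. For a slope vector $\xi$, let $z_\xi[\cdot]$ and $\varphi_\xi$ be the $C^1$ functions obtained by replacing $|z|$ with $\operatorname{diag}(\xi)z$. Then $z_\xi[\mathring x]=\mathring z$, and AD returns
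$$g(\xi):=\nabla\varphi_\xi(\mathring x).$$

The inactive indices can be eliminated. Let subscripts $x,y,z$ denote partial Jacobians and gradients at $(\mathring x,|\mathring z|,\mathring z)$, and let the matrix $P$ select the active components. With $A=(I-c_z-c_y\mathring\Sigma)^{-1}$ and $\bar z=A^T(\mathring\Sigma f_y+f_z)$ define
$$Z=PAc_x,\qquad L=PAc_yP^T,\qquad a=f_x+c_x^T\bar z,\qquad b=P(f_y+c_y^T\bar z).\tag{1}$$
The matrix $L$ is strictly lower triangular. Write $\Xi=\operatorname{diag}(P\xi)$, and likewise $\Sigma$ and $H$ for $\sigma$ and $\eta$. By the chain rule, $X=\mathrm Dz_\xi[\mathring x]$ satisfies $X=Ac_x+Ac_yP^T\Xi PX$. For $W(\xi):=PX$ and $J(\xi):=\Xi W(\xi)$ this gives
$$W(\xi)=Z+LJ(\xi),\qquad J(\xi)=(I-\Xi L)^{-1}\Xi Z,\qquad g(\xi)=a+J(\xi)^Tb.\tag{2}$$

If row $k$ vanishes in both $Z$ and $L$, then it vanishes in every $W(\xi)$. The index $k$ can then be deleted from all vectors and matrices without affecting (2). From now on, such deletions are assumed to have been repeated as long as possible. The set of remaining active indices is denoted by $\alpha$, and $m=|\alpha|$. Every $b\in\mathbb R^\alpha$ occurs in (2), namely for
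$$f^b(x,y,z):=\sum_{k\in\alpha}b_ky_k .$$
Row $k$ of $W(\xi)$ is denoted by $w_k(\xi)$. It depends only on the $\xi_j$ with $j<k$.

A *chain* is a sequence $k_0>\dots>k_l$ in $\alpha$ with $L_{k_{i-1}k_i}\ne0$ for $i=1,\dots,l$. The last assertion of part (a) below is the algebraic part of [BB24, Theorem 9].

**Lemma 1.** *Let $\xi,\eta$ be slope vectors and $\sigma,\tau\in\mathcal D$.*

*(a) The map $g$ is a polynomial whose non-constant monomials are products $\xi_{k_0}\cdots\xi_{k_l}$ along chains. In particular, $g(\xi)\in\operatorname{conv}g(\mathcal D)$.*

*(b) $J(\eta)-J(\xi)=(I-HL)^{-1}(H-\Xi)W(\xi)$.*

*(c) If $k$ is the first row in which $J(\sigma)$ and $J(\tau)$ differ, then $w_k(\sigma)=w_k(\tau)\neq0$ and $\tau_k=-\sigma_k$.*

*Proof.* Expanding $J(\xi)=\sum_{l<m}(\Xi L)^l\Xi Z$ gives the first claim of (a). Thus $g$ is affine in each single $\xi_k$, which gives the second.

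By (2), $(I-HL)J(\eta)=HZ$ and $(I-HL)J(\xi)=\Xi W(\xi)-H(W(\xi)-Z)$. Subtraction yields (b).

Finally, (2) shows that $w_k$ is determined by the rows of $J$ before $k$, which proves (c). ∎

**Definition 2 (positive independence kink qualification).** The switching function $c$ satisfies *PIKQ* at $\mathring x$ if
$$Z^T\lambda=0,\quad L^T\lambda\le|\lambda|\qquad\Longrightarrow\qquad\lambda=0 .$$
A signature $\sigma$ is *realizable* if there is $v\in\mathbb R^n$ with $(J(\sigma)v)_k>0$ for all $k\in\alpha$ with $w_k(\sigma)\ne0$.

LIKQ means that $Z$ has full row rank before any deletion, so it implies PIKQ. Realizability tolerates vanishing rows. The next lemma shows that such rows cannot occur when all signatures are realizable.

**Lemma 3.** *The following are equivalent.*

*(i) PIKQ holds.*

*(ii) For every $\sigma\in\mathcal D$ there is $v$ with $J(\sigma)v>0$.*

*(iii) Every $\sigma\in\mathcal D$ is realizable.*

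*Proof.* Since $\Sigma^2=I$, one has $J(\sigma)=(\Sigma-L)^{-1}Z$. By Gordan's alternative, $J(\sigma)v>0$ is unsolvable exactly if $J(\sigma)^T\mu=0$ for some $\mu\ge0$, $\mu\neq0$. With $\lambda=(\Sigma-L)^{-T}\mu$ this reads
$$Z^T\lambda=0,\qquad L^T\lambda\le\Sigma\lambda,\qquad\lambda\ne0.\tag{3}$$
For a given $\lambda$, the inequality holds for some $\sigma$ exactly if $L^T\lambda\le|\lambda|$. Hence (i) and (ii) are equivalent. Clearly (ii) implies (iii).

Assume (iii). It suffices to show that no $w_k(\sigma)$ vanishes. Otherwise let $k$ be the smallest index with $w_k(\sigma)=0$ for some $\sigma$. Let $\sigma'$ arise from this $\sigma$ by flipping one sign $j\in\alpha$, $j<k$. By Lemma 1(b), all rows of $J(\sigma')-J(\sigma)$ are multiples of $w_j(\sigma)=w_j(\sigma')$, which is non-zero by the minimality of $k$. Thus (2) gives $w_k(\sigma')=\gamma w_j(\sigma')$ for some $\gamma\in\mathbb R$.

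The sign $\sigma'_k$ influences neither $w_j$ nor $w_k$. If $\gamma\neq0$, it can therefore be changed, if necessary, so that row $k$ of $J(\sigma')$ is a negative multiple of row $j$. This contradicts (iii), so $w_k(\sigma')=0$. Repeating the argument shows that $w_k$ vanishes on all of $\mathcal D$.

If row $k$ of $L$ were non-zero, with last non-zero entry $L_{kj}$, flipping $\sigma_j$ would change $w_k$ by $\pm2L_{kj}w_j(\sigma)\ne0$. So this row vanishes, and by (2) row $k$ of $Z$ vanishes as well. Then $k$ would have been deleted, a contradiction. ∎

LIKQ allows at most $n$ active indices. The following variant of the folding construction from [MPCB14] shows that PIKQ imposes no such bound.

**Example 4.** Let $n=2$, $s\ge3$, $\mathring x=0$ and
$$z_1=x_1,\qquad z_2=x_2,\qquad z_k=|z_{k-1}|-2^{-k}|z_1|\quad(k=3,\dots,s).$$
Here $m=s$ and $\operatorname{rank}Z=2$. Given $\sigma$, put $y_s=2^{-s-1}$ and $y_{k-1}=2^{-k}+\sigma_ky_k$ for $k=s,\dots,3$. Inductively, $0<y_k<2^{-k}$. At $x=(\sigma_1,\sigma_2y_2)$ one obtains $z[x]_k=\sigma_ky_k$ for all $k\geq2$. Hence $J(\sigma)x=|z[x]|>0$, and PIKQ holds. As these inequalities are strict, PIKQ persists under small perturbations of $Z$ and $L$.

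## 3 Exact Conditions for Computing Generalized Gradients

The set $\partial_L\varphi(\mathring x)$ of *limiting gradients* consists of all limits of $\nabla\varphi(x_l)$ along points of differentiability $x_l\to\mathring x$. Its convex hull $\partial_C\varphi(\mathring x)$ is the set of *Clarke gradients*.

On the closed set $K_\sigma=\{x\mid\operatorname{diag}(\sigma)z[x]\ge0\}$ one has $z[\cdot]=z_\sigma[\cdot]$ and $\varphi=\varphi_\sigma$. Let
$$\mathcal E=\{\tau\in\mathcal D\mid\mathring x\in\overline{\operatorname{int}K_\tau}\}.$$
The next lemma adapts results of Scholtes [Sch12, Proposition 4.3.1] and Griewank [Gri13]. A proof is included because part (b) is needed for the matrices $J$ rather than for gradients.

**Lemma 5.**

*(a) $\partial_L\varphi(\mathring x)=g(\mathcal E)$.*

*(b) If $\sigma$ is realizable, then $J(\sigma)=J(\tau)$ for some $\tau\in\mathcal E$.*

*(c) If $c$ is affine, then every $\tau\in\mathcal E$ is realizable.*

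*Proof.* The finitely many closed sets $K_\sigma$, $\sigma\in\mathcal D$, cover a neighborhood of $\mathring x$. Therefore $\bigcup_{\tau\in\mathcal E}\operatorname{int}K_\tau$ is dense in some open neighborhood $U$ of $\mathring x$. Passing to a subsequence, one finds for all $x\in U$ and $v\in\mathbb R^n$
$$\tau\in\mathcal E,\quad t_l\searrow0,\quad v_l\to v\qquad\text{with}\qquad x+t_lv_l\in K_\tau.\tag{4}$$

(a) The inclusion "$\supseteq$" follows from $\nabla\varphi=\nabla\varphi_\tau$ on $\operatorname{int}K_\tau$. Conversely, let $\varphi$ be differentiable at $x\in U$. In (4) also $x\in K_\tau$, so difference quotients give $\nabla\varphi(x)^Tv=\nabla\varphi_\tau(x)^Tv$. Since $\mathbb R^n$ is not a finite union of proper subspaces, $\nabla\varphi(x)=\nabla\varphi_\tau(x)$ for some $\tau\in\mathcal E$. Letting $x\to\mathring x$ proves "$\subseteq$".

(b) Apply (4) to $\mathring x$ and a vector $v$ realizing $\sigma$. For $k\in\alpha$ one has $\tau_kz_\tau[\mathring x+t_lv_l]_k\ge0$ and $\mathring z_k=0$, hence $J(\tau)v\ge0$. If $J(\tau)\neq J(\sigma)$, then Lemma 1(c) gives $(J(\tau)v)_k=-(J(\sigma)v)_k<0$ in the first differing row, a contradiction.

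(c) Now $z_\tau[\cdot]$ is affine, so $J(\tau)(x-\mathring x)\ge0$ on the non-empty open set $\operatorname{int}K_\tau$. A non-constant affine function that is non-negative on an open set is positive there. ∎

For one objective, an AD result can be a Clarke gradient without being a limiting gradient. The following theorem shows that, for a signature, the two notions of correctness coincide once they are required for all objectives.

**Theorem 6.** *For a switching function $c$ and $\sigma\in\mathcal D$ the following are equivalent.*

*(i) $g(\sigma)\in\partial_L\varphi(\mathring x)$ for every $f$.*

*(ii) $g(\sigma)\in\partial_C\varphi(\mathring x)$ for every $f=f^b$, $b\in\mathbb R^\alpha$.*

*(iii) $J(\sigma)=J(\tau)$ for some $\tau\in\mathcal E$.*

*These statements hold if $\sigma$ is realizable. For affine $c$ they hold only in that case.*

*Proof.* By (2) and Lemma 5(a), (iii) implies (i), which implies (ii).

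Suppose that (iii) fails. Choose $v$ with $w_k(\sigma)v\ne0$ whenever $w_k(\sigma)\neq0$, and for $\delta>0$ put
$$b_k=\delta^k\operatorname{sign}\big((J(\sigma)v)_k\big),\qquad k\in\alpha .$$
Let $\tau\in\mathcal E$, and let $k$ be the first row in which $J(\tau)$ differs from $J(\sigma)$. By Lemma 1(c),
$$\big(g(\sigma)-g(\tau)\big)^Tv=b^T\big(J(\sigma)-J(\tau)\big)v=2\delta^k|w_k(\sigma)v|+\mathcal O(\delta^{k+1}).\tag{5}$$
For small $\delta$ this is positive for all $\tau\in\mathcal E$. Thus $v$ strictly separates $g(\sigma)$ from $\operatorname{conv}g(\mathcal E)=\partial_C\varphi(\mathring x)$, and (ii) fails.

The last two claims follow from Lemma 5(b) and (c), because realizability depends only on the matrix $J(\sigma)$. ∎

Call a switching function *first-order equivalent* to $c$ if it has the same value and Jacobian as $c$ at $(\mathring x,|\mathring z|,\mathring z)$. It then has the same $\mathring z$, $\mathcal D$, $Z$ and $L$. The affine function with this property is denoted by $c^{\mathrm{lin}}$.

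**Theorem 7 (main result).** *The following are equivalent.*

*(i) $c$ satisfies PIKQ at $\mathring x$.*

*(ii) For every $f$ and every $\tilde c$ that is first-order equivalent to $c$, the function $\varphi$ represented by $(f,\tilde c)$ satisfies*
$$\partial_L\varphi(\mathring x)=\{g(\sigma)\mid\sigma\in\mathcal D\}\qquad\text{and}\qquad g(\xi)\in\partial_C\varphi(\mathring x)\ \text{ for all }\xi\in\operatorname{conv}\mathcal D .$$

*(iii) For every procedure $(f^b,c^{\mathrm{lin}})$ and every $\sigma\in\mathcal D$ one has $g(\sigma)\in\partial_C\varphi(\mathring x)$.*

*If PIKQ fails, there is $\sigma\in\mathcal D$ such that, for $(f^b,c^{\mathrm{lin}})$, one has $g(\sigma)\notin\partial_L\varphi(\mathring x)$ for almost every $b$, and $g(\sigma)\notin\partial_C\varphi(\mathring x)$ for a non-empty open set of $b$.*

*Proof.* Under (i), all signatures are realizable by Lemma 3. Theorem 6 and Lemma 5(a), applied to $\tilde c$, give the first formula in (ii), and Lemma 1(a) gives the second. Statement (iii) is a special case of (ii). Under (iii), Theorem 6 for $c^{\mathrm{lin}}$ shows that all signatures are realizable, and Lemma 3 yields (i).

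If PIKQ fails, choose a non-realizable $\sigma$. For $c^{\mathrm{lin}}$ one then has $J(\sigma)\ne J(\tau)$ for all $\tau\in\mathcal E$. Hence $g(\sigma)\in g(\mathcal E)$ only for $b$ in finitely many proper subspaces. Moreover, the strict inequalities obtained from (5) persist under small changes of $b$. ∎

The implication from (i) to (ii) contains the results of [BB24] under LIKQ and needs only $C^1$ instead of $C^2$ data.

The necessity also concerns tools that always use the slope $1$. Replacing a switching variable $z_k$ by $-z_k$ leaves $\varphi$ unchanged and turns the slope $\sigma_k$ into $-\sigma_k$. The failing signature can therefore be made equal to $1$ at all active indices.

For a particular objective, less than PIKQ may suffice, as the convex chain rule shows. The relevant information lies in the adjoints of the absolute values,
$$p(\xi):=(I-L^T\Xi)^{-1}b .$$
The component $p_k(\xi)$ depends only on the $\xi_j$ with $j>k$. Lemma 1(b) gives, for $\sigma,\tau\in\mathcal D$,
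$$g(\tau)-g(\sigma)=-2\sum_{k\in\alpha,\ \tau_k\ne\sigma_k}p_k(\tau)\,\sigma_kw_k(\sigma)^T.\tag{6}$$

**Definition 8 (extremal and matched signatures).** Fix $\varepsilon\in\{-1,1\}^\alpha$. Let $\kappa_k(\sigma)=\operatorname{sign}p_k(\sigma)$ if $p_k(\sigma)\neq0$, and $\kappa_k(\sigma)=\varepsilon_k$ otherwise.

- A signature $\sigma$ is *extremal* if there is $v$ with $\kappa_k(\sigma)(J(\sigma)v)_k>0$ whenever $w_k(\sigma)\ne0$.
- It is *matched* if there is a realizable $\tau$ with $\tau_k=\sigma_k$ whenever $p_k(\tau)w_k(\sigma)\neq0$.
- The procedure is *monotone* if $\varepsilon_kp_k(\tau)\ge0$ for all $k\in\alpha$ and $\tau\in\mathcal D$.

A realizable signature is matched by itself. If no adjoint $p_k(\tau)$ vanishes, then by Lemma 1(b) the matched signatures are exactly the realizable ones.

**Theorem 9.** *Fix $(f,c)$ and $\varepsilon$. If every extremal signature is matched, then*
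$$\partial_C\varphi(\mathring x)=\operatorname{conv}g(\mathcal D),$$
*so AD returns a Clarke gradient for every slope vector. If $c$ is affine and the procedure is monotone, this condition is also necessary.*

*Proof.* Take $v$ from the dense set on which $w_k(\sigma)v\ne0$ for all non-zero rows $w_k(\sigma)$, $\sigma\in\mathcal D$. Choose $\sigma\in\mathcal D$ that lexicographically maximizes
$$\Big(g(\sigma)^Tv,\ \big(\varepsilon_k(J(\sigma)v)_k\big)_{k\in\alpha}\Big).$$
Let $w_k(\sigma)\ne0$. By (6), flipping $\sigma_k$ changes the first entry by $-2p_k(\sigma)(J(\sigma)v)_k$. If $p_k(\sigma)\ne0$, maximality therefore gives $p_k(\sigma)(J(\sigma)v)_k>0$. If $p_k(\sigma)=0$, the flip negates the entry $\varepsilon_k(J(\sigma)v)_k$ and preserves all earlier entries, so this entry is positive.

Thus $\sigma$ is extremal, and it is matched by some $\tau$. By (6) and Theorem 6, $g(\sigma)=g(\tau)\in\partial_L\varphi(\mathring x)$. The support functions of the polytopes $\partial_C\varphi(\mathring x)\subseteq\operatorname{conv}g(\mathcal D)$ therefore agree on a dense set, so the polytopes coincide. Lemma 1(a) gives the claim for slope vectors.

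For the necessity, monotonicity implies $\kappa(\sigma)=\varepsilon$ for all $\sigma$. Let $\sigma$ be extremal with vector $v$. If $g(\sigma)\in\partial_C\varphi(\mathring x)$, Lemma 5(a) and (c) provide a realizable $\tau$ with $g(\tau)^Tv\ge g(\sigma)^Tv$. By (6),
$$\sum_{k\in\alpha,\ \tau_k\ne\sigma_k}p_k(\tau)(J(\sigma)v)_k\le0 .$$
Each summand is non-negative, and it is positive unless $p_k(\tau)w_k(\sigma)=0$. Hence $\tau$ matches $\sigma$. ∎

Consider any formula built from $x$ by linear combinations, maxima and minima, in which each intermediate result is used once. Evaluate it by
$$\max(u,u')=\tfrac12(u+u'+|u-u'|),\qquad\min(u,u')=\tfrac12(u+u'-|u-u'|).\tag{7}$$
Then $p_k(\tau)$ is a fixed coefficient times factors in $\{0,1\}$ collected along the path to the root. The procedure is thus monotone for a suitable $\varepsilon$. Theorem 9 is therefore exact for any number of alternations between maxima and minima, whereas [TS25] treats one difference of convex functions.

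**Corollary 10.** *Suppose that for some $\varepsilon$ and all $\sigma\in\mathcal D$*
$$\operatorname{span}\{w_k(\sigma)\mid\kappa_k(\sigma)=1\}\cap\operatorname{span}\{w_k(\sigma)\mid\kappa_k(\sigma)=-1\}=\{0\}.$$
*Then $g(\xi)\in\partial_C\varphi(\mathring x)$ for every slope vector $\xi$.*

*Proof.* Let $\sigma$ be extremal with vector $v$. Since the sum of the two spaces is direct, there is $v'$ with $w_k(\sigma)v'=\kappa_k(\sigma)w_k(\sigma)v$ for all $k$. This vector realizes $\sigma$, so Theorem 9 applies. ∎

For $L=0$ and $\varepsilon=(1,\dots,1)$ this is the span qualification of [TS23], which the corollary extends to arbitrary depth. It also covers the convex cases of [BB24, Example 8], where PIKQ fails.

## 4 Complexity of the Verification

In this section $\mathring x=0$, $c(x,y,z)=Zx+Ly$ and $f(x,y,z)=a^Tx+b^Ty$, and all input data are rational. Any linear evaluation procedure is brought to this form in polynomial time by (1).

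By Theorem 6, a single linear program decides whether one given signature is correct for all objectives. The remaining questions are harder. The reductions below use the NP-completeness of Partition and Max-Cut [GJ79], and the $\Pi_2^p$-completeness of deciding $\forall u\,\exists u'\,\Phi(u,u')$ for formulas $\Phi$ in conjunctive normal form [Wra76]. Part (c) uses a function that is linear exactly on the negative instances, an idea that also underlies the hardness proof for Clarke stationarity in [TS25].

**Theorem 11.**

*(a) If $r=m-\operatorname{rank}Z\ge1$, then PIKQ can be decided by testing at most $2\binom{2m}{r-1}$ multipliers. This takes polynomial time for fixed $r$.*

*(b) Deciding PIKQ is coNP-complete, even if $L^2=0$.*

*(c) Deciding whether $g(0)\in\partial_C\varphi(0)$ for all objectives is NP-hard.*

*(d) Deciding for a given objective whether $g(\xi)\in\partial_C\varphi(0)$ for all slope vectors is $\Pi_2^p$-complete.*

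*Proof.* (a) By (3), PIKQ fails exactly if one of the cones $\{\lambda\in\ker Z^T\mid(\Sigma-L^T)\lambda\ge0\}$ is non-trivial. These cones are pointed, because $\Sigma-L^T$ is invertible. A non-trivial one thus has an extreme ray. The line through this ray is cut out of $\ker Z^T$ by $r-1$ of the $2m$ equations $\pm\lambda_k=(L^T\lambda)_k$. It suffices to test both directions of every such line.

(b) A signature for which $J(\sigma)v>0$ is unsolvable certifies failure, so the problem is in coNP. Let $q\in\mathbb N^N$ be a Partition instance and write $\lambda=(\mu,\mu',\nu,\nu',t)\in\mathbb R^{4N+1}$. Choose $Z$ and $L$ with
$$\ker Z^T=\{\lambda\mid\mu=\mu'=0,\ \nu=\nu',\ q^T\nu=0\},\qquad L^T\lambda=(\nu'-t\mathbf 1,\,-\nu'-t\mathbf 1,\,t\mathbf 1,\,0,\,0).$$
Then $L$ is strictly lower triangular and $L^2=0$. Only the last row of $Z$ vanishes, and the last row of $L$ does not, so no index is deleted.

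On $\ker Z^T$ the inequality $L^T\lambda\le|\lambda|$ says that $|\nu_j|=t$ for all $j$. Hence PIKQ fails exactly if $q^T\nu=0$ for some $\nu\in\{-1,1\}^N$.

(c) Given a graph on $N$ vertices and an integer $K\geq1$, let
$$F(u)=(2K-1)\max_i|u_i|-\sum_{\text{edges }ij}|u_i-u_j|,\qquad u\in\mathbb R^N.$$
The maximum of the sum over $[-1,1]^N$ is twice the size of a maximum cut. So $F$ takes a negative value exactly if there is a cut with at least $K$ edges.

Evaluate $F$ using (7). The absolute values of its switching variables are even functions of $u$, and $F$ is a linear combination of them. Add a variable $x_0$ and the switching variables
$$z_0=x_0,\qquad z_*=x_0+2|z_0|+F(u).$$

If $F\ge0$, then $z_*\geq0$ and the objective $|z_*|-2|z_0|-F(u)$ equals $x_0$. It has $g(0)=a=0$, which is not a Clarke gradient.

If $F(u)<0$, choose $\delta,R>0$ with $3\delta<-F(u)<R$. After a small perturbation of $(u,\delta,R)$, the eight points $(\pm\delta,\pm u)$ and $(\pm R,\pm u)$ lie in the open dense set $\bigcup_\tau\operatorname{int}K_\tau$. Since the $K_\tau$ are cones, the corresponding signatures belong to $\mathcal E$. Their matrices $J(\tau)$ are the Jacobians of $|z[\cdot]|$ at these points.

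The columns belonging to $u$ cancel between $u$ and $-u$ by evenness. The column belonging to $x_0$ has the two non-zero entries $\tau_0$ and $\tau_*(1+2\tau_0)$, and $(\tau_0,\tau_*)$ takes each of its four values twice. So the eight matrices sum to zero. For every objective, $g(0)=a$ is therefore the mean of eight limiting gradients.

(d) By Lemmas 1(a) and 5 and Carathéodory's theorem, the property holds exactly if for every $\sigma$ there are realizable $\tau^0,\dots,\tau^n$ with $g(\sigma)\in\operatorname{conv}\{g(\tau^0),\dots,g(\tau^n)\}$. For given signatures this is checked by linear programming, so the problem is in $\Pi_2^p$.

For the hardness, consider $\forall u\,\exists u'\,\Phi(u,u')$, where no clause contains a variable twice. Adding a new universal variable $u_1$ as a positive literal to every clause does not change the truth value. Let $N$ be the resulting number of universal variables. Identify each literal $\ell$ with a linear function $\pm u_i$ or $\pm u'_i$ of real variables. With further variables $x_0$ and $t_j$, define
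$$C_j=\max_{\ell\text{ in clause }j}\ell-|t_j|,\qquad\varphi=\max\Big\{x_0,\ \min\big\{\|u\|_1,\ x_0+\min_jC_j\big\}\Big\}.$$
Under (7), a signature selects one argument of each maximum and minimum. So the functions $\varphi_\sigma$ are exactly
$$x_0,\qquad x_0+\ell\pm t_j\quad(\ell\text{ in clause }j),\qquad\rho^Tu\quad(\rho\in\{-1,1\}^N).\tag{8}$$
By Lemma 5(a) and positive homogeneity, the gradient of such a function is a limiting gradient at $0$ exactly if the function agrees with $\varphi$ on a non-empty open set.

The first two kinds always have this property. Indeed, $\varphi=x_0$ near the point with $x_0=1$ and all other variables zero. For the second kind set $u_1=1$ and, if $\ell\ne u_1$, also $\ell=2$. Put $t_j=\mp(\ell-\frac12)$ and let all other variables vanish. Then $\ell$ is the strict maximum in clause $j$ and $C_j=\frac12$, while $\|u\|_1\ge1$ and $C_i\ge1$ for $i\ne j$. Hence $\varphi=x_0+\ell\pm t_j$ nearby.

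The function $\rho^Tu$ has the property exactly if $\Phi(\rho,\cdot)$ is satisfiable. If $u'$ is a satisfying sign vector, then $\varphi=\rho^Tu$ near the point with this $u'$, $u=\rho$, $t=0$ and $x_0=N-\frac12$. Conversely, let $\varphi=\rho^Tu$ on a non-empty open set, and pick a point there at which the functions (8) take distinct values. At this point $\rho^Tu=\|u\|_1$ and $x_0<\|u\|_1<x_0+\min_jC_j$. Hence $\operatorname{sign}u=\rho$, and every clause contains a literal with positive value.

Finally, the gradients of the first two kinds have $x_0$-component $1$, and $\rho$ is a vertex of the cube. So the gradient of $\rho^Tu$ is a Clarke gradient only if it is a limiting gradient. AD is therefore correct for all slope vectors exactly if the quantified formula is true. ∎

The failure of PIKQ is certified by one multiplier. Unless NP = coNP, the properties in (c) and (d) have no characterization with such efficiently checkable certificates of failure.

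## 5 Batch Gradients in Deep Learning

In training problems many kinks share one slope. Let the switching variables be partitioned into groups such that no chain contains two indices of the same group. Call a slope vector *consistent* if it is constant on the active indices of each group.

**Theorem 12.** *If every consistent signature is realizable, then for every $f$ the consistent signatures yield limiting gradients and the consistent slope vectors yield Clarke gradients. For affine $c$, the assumption is necessary for each of the two conclusions.*

*Proof.* The claim on signatures and the necessity follow from Theorem 6. By Lemma 1(a), the restriction of $g$ to consistent slope vectors is affine in the slope of each group. Its values are thus convex combinations of its values at consistent signatures. ∎

In [BB24, Theorem 10], a group consists of the $k$-th switching variables of all samples, and the realizing direction comes from a common right inverse supplied by the biases. The next result keeps their device of rapidly growing perturbations, but lets non-negativity take the place of the biases.

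Consider a layered network with one neuron $i$ for each sample, position and channel. Each channel $\nu$ lies in one layer and has its own parameter vector $\theta_\nu$. A neuron $i$ of channel $\nu$ computes
$$z_i=\theta_\nu^T\pi_i+\beta_i,\qquad u_i=\operatorname{relu}(z_i)=\tfrac12(z_i+|z_i|).$$
The entries of the input $\pi_i$ and the skip term $\beta_i$ are fixed affine functions of outputs $u_l$ of earlier layers. The data enter as constant terms. The loss is any $C^1$ function of the parameters and the outputs.

A channel is *biased* if one fixed entry of $\pi_i$ is the constant $1$ for all of its neurons. It is *non-negative* if all coefficients and constant terms of its affine functions are non-negative. Dense and convolutional layers acting on ReLU outputs or on non-negative data are of the latter kind, also with average pooling and identity skip connections.

**Corollary 13.** *Let every channel be biased or non-negative. Then the following hold for every batch and every parameter vector $\mathring x$.*

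*(a) With $\operatorname{relu}'(0)=0$, AD returns a limiting gradient of the loss.*

*(b) If $\pi_i\neq0$ at $\mathring x$ for all active neurons, then any values $\operatorname{relu}'(0)\in[0,1]$ that depend only on the channel yield a Clarke gradient.*

*Proof.* The slopes are related by $\operatorname{relu}'(0)=(1+\xi_i)/2$. A chain meets each layer at most once, so the channels can serve as groups. Let $e_\nu$ be the unit vector of the bias entry if $\nu$ is biased, and $e_\nu=\mathbf 1$ otherwise. Then $e_\nu^T\pi_i>0$ whenever $\pi_i\ne0$.

Let $\sigma$ be a consistent signature with value $\tau_\nu$ on the active neurons of channel $\nu$. Let $v$ have the block $\tau_\nu R^te_\nu$ for each channel $\nu$ of layer $t$, and zeros elsewhere. A neuron $i\in\alpha$ of this channel depends only on $\theta_\nu$ and on parameters of earlier layers. Hence, as $R\to\infty$,
$$(J(\sigma)v)_i=R^te_\nu^T\pi_i+\mathcal O(R^{t-1}).$$
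For large $R$ this is positive whenever $\pi_i\neq0$. Theorem 12 now gives (b).

For (a), take all $\tau_\nu=-1$ and let $i\in\alpha$ have $\pi_i=0$. Its channel is not biased, hence non-negative, and $\beta_i=\mathring z_i=0$. So all constant terms of $\pi_i$ and $\beta_i$ vanish, and every $u_l$ occurring with a positive coefficient vanishes at $\mathring x$. For these neurons $\mathring z_l\le0$, and thus $\sigma_l=-1$.

In $z_\sigma[\cdot]$ their outputs are replaced by $\frac12(1+\sigma_l)z_l=0$. Therefore $z_\sigma[\cdot]_i\equiv0$ and $w_i(\sigma)=0$. Hence $v$ realizes $\sigma$, and Theorem 6 applies. ∎

The slope in (a) cannot be changed. The function $\operatorname{relu}(\theta_2\operatorname{relu}(\theta_1))$ vanishes near $(0,-1)$, but AD with $\operatorname{relu}'(0)=t$ returns $(-t^2,0)$ there. Nor can the sign condition be dropped. The data $\pm1$ give rise to $\operatorname{relu}(\theta)-\operatorname{relu}(-\theta)=\theta$, for which AD with $\operatorname{relu}'(0)=0$ returns $0$ at $\theta=0$. For data of arbitrary sign, it suffices to have biases in the channels that read the data.

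## 6 Concluding remarks and open questions

Theorem 7 identifies PIKQ as the weakest first-order condition on the switching function under which unmodified AD returns Clarke gradients for all objectives and slopes. Theorems 6 and 12 give the corresponding conditions for a single signature and for shared slopes. Theorem 9 treats a fixed objective and is exact for monotone procedures with affine switching function.

Two cases are not characterized here: the slope $0$ on its own, and fixed objectives whose adjoints change sign. In both, the conditions above are only shown to be sufficient. By Theorem 11, an exact criterion for either case cannot take the multiplier form of PIKQ unless NP = coNP.
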